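# Certifying Imagination: The Sample Complexity of Safe Offline Reinforcement Learning with an Untrusted Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning often relies on a learned model to value state-action pairs that are missing from the data. Existing guarantees assume that this model is accurate, or that a known class contains the truth. We determine how much data is needed to drop these assumptions. A learner receives an arbitrary model of the dynamics and of the behavior policy. With high probability it must do no worse than the behavior policy, whatever the environment. When the model is right, it must also be $\varepsilon$-optimal among policies with concentrability $C$. For horizon $H$, returns in $[0,1]$ and $N$ state-action pairs per step, we prove that

$$O\left(\frac{C}{\varepsilon^2}+\frac{CH^{3/2}\sqrt N}{\varepsilon}\right)$$

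episodes suffice, and that the guarantee degrades gradually with model error. Learning without a model takes about $CHN/\varepsilon^2$ episodes when there are boundedly many actions. We prove a lower bound that matches ours up to a universal constant when $C\ge H\ge200\log_2N$ and $N\ge H^{11}$. Thus a policy can be certified although almost none of the pairs it visits occur in the data, and the square root cannot be avoided.

## 1 Introduction

Offline reinforcement learning (RL) improves a policy using only logged experience. In a large environment most state-action pairs are never logged, so their values must come from generalization. Wrong generalization can produce a policy that is worse than the one that collected the data.

Two remedies are common. Policy constraints keep the learner near the logged actions [Fujimoto et al., 2019], and value regularization lowers the estimates of the other actions [Kumar et al., 2020]. Both can discard useful generalization. Imagination-Limited Q-learning (ILQ) [Liu et al., 2025] tries to retain it. ILQ fits a dynamics model and a behavior model, imagines the values of unseen actions, and caps them at the best behavior value. Its analysis assumes a model error bound at every pair, including pairs without data. It also bounds value estimates rather than the return of the learned policy. This leaves open the question behind the method: *how far can imagination be trusted when only the data can vouch for it?*

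We require a learner to be *safe* under every model and *near-optimal* under a correct one. Either requirement alone needs no data. Meeting both might seem as hard as learning the environment, because even testing a transition kernel takes a number of samples linear in the number of states. We show that it is much easier.

1. **A certificate.** We give a lower confidence bound on a policy's return that is valid in every MDP. It needs no realizability, no coverage in the true environment and no knowledge of the true behavior policy. Under a correct model, its width is $O(\sqrt{C/n}+CH^{3/2}\sqrt N/n)$ after $n$ episodes (Theorems 1 and 2).
2. **Safe improvement.** Planning under an occupancy limit and then checking the certificate meets both requirements, and adapts to unknown model error (Theorem 3).
3. **A matching lower bound.** In the regime stated in the abstract, no learner improves the dependence on $N$, $H$, $C$ or $\varepsilon$, even if it knows the behavior policy (Theorem 4).

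The method does not test the whole model. It tests about $3HN$ linear identities satisfied by the imagined occupancies and values of one policy. Violations of these identities affect a doubly robust value estimate only through their *squared* norm, and a squared norm is much cheaper to bound than a vector is to learn.

## 2 Background

An episodic MDP $M$ has $H$ steps and at most $N\ge2$ state-action pairs $x=(s,a)$ at each step. Rewards are nonnegative and may be random. Their sum is at most one, from any state and under any policy. The expected return of $\pi$ is $J(\pi)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 Offline Reinforcement Learning with an Untrusted Model

The data are $n$ independent episodes of a behavior policy $\beta$ in $M$. The learner also receives an *imagination* $(\widehat M,\widehat\beta)$, consisting of an MDP and a Markov policy on the same spaces. The imagination is independent of the data and otherwise arbitrary. It may come from a simulator, from pretraining or from a separate data split.

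Let $\mathbb P$ and $\widehat{\mathbb P}$ be the laws of one episode under $(M,\beta)$ and $(\widehat M,\widehat\beta)$. The model error $\chi\in[0,\infty]$, which the learner does not know, is defined by

$$\chi^2=\widehat{\mathbb E}\big[(d\mathbb P/d\widehat{\mathbb P}-1)^2\big],$$

with $\chi=\infty$ if the density does not exist. Let $\widehat J(\pi)$ be the return of $\pi$ in $\widehat M$, and let $\widehat d^{\,\pi}_h$ be the law of its pair at step $h$ there. Put $\widehat\mu_h=\widehat d^{\,\widehat\beta}_h$. For $C\ge1$, define

$$\Pi_C=\{\text{Markov }\pi:\ \widehat d^{\,\pi}_h\le C\widehat\mu_h\text{ for all }h\}.$$

Under a correct imagination, these are the policies with single-policy concentrability at most $C$.

A learner returns a policy $\widehat\pi$, or abstains, in which case $\widehat\pi=\beta$. Let $n^\star(N,H,C,\varepsilon)$ be the least $n$ for which some learner has both of the following properties for every imagination.

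- **Safety.** For every $(M,\beta)$, with probability at least $0.9$, $J(\widehat\pi)\ge J(\beta)-\varepsilon$.
- **Consistency.** If $(M,\beta)=(\widehat M,\widehat\beta)$, then with probability at least $0.9$, $J(\widehat\pi)\ge\max_{\pi\in\Pi_C}J(\pi)-\varepsilon$.

## 3 Related Work

### 3.1 Model-free Offline RL

Importance sampling gives safe improvement when $\beta$ is known [Thomas et al., 2015], but its cost can be exponential in $H$. Occupancy ratios avoid that cost [Liu et al., 2018], and we use their doubly robust estimator [Kallus and Uehara, 2020]. Its usual confidence intervals are valid only if the fitted ratios and values are accurate enough. Other intervals require a class containing the true values or ratios [Feng et al., 2020; Jiang and Huang, 2020]. Recent results on offline policy learning also assume realizability [Liu et al., 2026; Xi and Xie, 2026]. Our certificate needs neither accuracy nor realizability to be valid.

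### 3.2 Model-based Offline RL

With $S$ states per step and our normalization, tabular pessimism has minimax sample complexity $\widetilde\Theta(CHS/\varepsilon^2)$ [Xie et al., 2021; Li et al., 2024]. Count-based safe improvement changes the policy only at frequently observed pairs [Laroche et al., 2019]. Methods that generalize further assume a valid uncertainty estimate [Yu et al., 2020] or a realizable model class [Uehara and Sun, 2022]. Golowich and Moitra [2022] study untrusted value advice in online RL.

### 3.3 Testing

Our two requirements follow the pattern of testable learning [Rubinfeld and Vasilyan, 2023]. Square-root rates and tolerance to $\chi^2$ error are known for testing a single distribution [Paninski, 2008; Acharya et al., 2015; Daskalakis et al., 2018]. The closest statistical idea is to assess a pilot estimate with a quadratic statistic [Robins and van der Vaart, 2006]. Liu et al. [2020] use such statistics to detect bias in doubly robust estimators.

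Our analysis also uses recursively clipped occupancies, as in Huang et al. [2023]. Hidden subsets of states appear in the lower bounds of Foster et al. [2022] and Jia et al. [2024]. The new ingredients here are a testable bias bound that needs no true coverage, and a lower-bound construction that matches its horizon dependence.

## 4 Certified Imagination Method

Subsection 4.1 defines the limited plan and its residuals, and Subsection 4.2 turns them into a certificate. Subsection 4.3 gives the guarantees, and Subsection 4.4 the algorithm. All proofs are in the Appendix.

### 4.1 Limited Plan and Residuals

The *limited plan* $\pi_C$ maximizes $\widehat J$ over $\Pi_C$. It is found by a linear program over imagined occupancies, which is feasible because $\widehat\beta\in\Pi_C$.

Fix any $\pi\in\Pi_C$. Write $\widehat d_h,\widehat Q_h,\widehat V_h$ for its imagined occupancies and values, with $\widehat V_{H+1}=0$. Set $w_h=\widehat d_h/\widehat\mu_h$, where $0/0=0$. Along an episode, define

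$$W_0=1,\qquad W_h=w_h(x_h),\qquad \delta_h=r_h+\widehat V_{h+1}(s_{h+1})-\widehat Q_h(x_h).$$

Then $W_h\in[0,C]$ and $\delta_h\in[-1,2]$. The doubly robust score is

$$G=\widehat V_1(s_1)+\sum_{h=1}^HW_h\delta_h .$$

**Definition 1.** For $\tau>0$, let $q_h(x)=\widehat d_h(x)+\tau/N$. The *residual vector* $X$ of an episode has three coordinates for each step $h$ and pair $x=(s,a)$:

$$
\begin{aligned}
X^{\rm flow}_h(x)&=\frac{W_{h-1}\mathbf 1\{s_h=s\}\pi_h(a\mid s)-W_h\mathbf 1\{x_h=x\}}{\sqrt{q_h(x)}},\\
X^{\rm mass}_h(x)&=\frac{W_h\mathbf 1\{x_h=x\}-\widehat d_h(x)}{\sqrt{Hq_h(x)}},\\
X^{\rm value}_h(x)&=\frac{W_h\delta_h\mathbf 1\{x_h=x\}}{\sqrt{q_h(x)}}.
\end{aligned}
$$

Its *energy* is $\theta=\|\mathbb EX\|_2^2$.

The three groups check that the reweighted data move as $\pi$ would move them, lie where the imagination predicts, and satisfy the imagined Bellman equation.

**Theorem 1 (Second-order bias).** For every $(M,\beta)$, every imagination, every $\pi\in\Pi_C$ and every $\tau>0$,

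$$|J(\pi)-\mathbb EG|\le165\,H(\theta+\tau).$$

The true occupancy of $\pi$ may concentrate where the data never go. Theorem 1 shows that this cannot change the return by much without leaving a trace in $\theta$.

### 4.2 Implementation of the Certificate

Fix a confidence parameter $L\ge1$, and set

$$c_0=\frac1{2304},\qquad K=\left\lceil\frac{12L}{c_0}\right\rceil,\qquad m=\left\lfloor\frac n{2K}\right\rfloor,\qquad \tau=\frac{C\sqrt{HN}}m .$$

Assume $n\ge2K$, and form $2K$ disjoint blocks of $m$ episodes. Let $\bar X_j$ be the mean of $X$ in block $j$, and put

$$T_k=\langle\bar X_{2k-1},\bar X_{2k}\rangle,\qquad k=1,\dots,K.$$

Each $T_k$ is unbiased for $\theta$. Let $U$ be the $\lceil c_0K/2\rceil$-th largest of the numbers $|T_k|$. We use an upper quantile of absolute values because a wrong model can inflate the variance of $T_k$. Such inflation then makes the certificate more cautious.

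**Definition 2.** Let $\bar G$ and $\widehat\sigma^2$ be the sample mean and unbiased sample variance of $G$. The *certified value* of $\pi$ is

$$J_{\rm cert}(\pi)=\bar G-\widehat\sigma\sqrt{\frac{2L}n}-\frac{20CHL}n-5445\,H(U+\tau).$$

The constants have not been optimized.

### 4.3 Theoretical Analysis

Define

$$\mathrm{Err}(C)=\sqrt{\frac{CL}n}+\frac{CH^{3/2}\sqrt N\,L}n+\sqrt C\,\chi+HC\chi^2 .$$

**Theorem 2 (Validity and width).** For every $(M,\beta)$, every imagination and every fixed $\pi\in\Pi_C$, with probability at least $1-7e^{-L}$,

$$J_{\rm cert}(\pi)\le J(\pi)\qquad\text{and}\qquad\widehat J(\pi)-J_{\rm cert}(\pi)\lesssim\mathrm{Err}(C).$$

The first inequality holds even when $\chi=\infty$. Comparing certificates with the logged return therefore gives a safe learner.

**Theorem 3 (Safe improvement).** Run Algorithm 1 with a finite set $\mathcal C$ of limits and $\zeta\in(0,1)$. For every $(M,\beta)$ and every imagination, with probability at least $1-\zeta$, we have $J(\widehat\pi)\ge J(\beta)$ and

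$$J(\pi)-J(\widehat\pi)\lesssim\mathrm{Err}(C)\qquad\text{for all }C\in\mathcal C,\ \pi\in\Pi_C .$$

In particular, taking $\mathcal C=\{C\}$ gives

$$n^\star\lesssim\frac C{\varepsilon^2}+\frac{CH^{3/2}\sqrt N}\varepsilon .$$

The choice $\mathcal C=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$ gives the guarantee for all $C\ge1$ at once. It adds only $O(\log\log n)$ to $L$.

**Theorem 4 (Lower bound).** Let $\varepsilon\le1/400$ and $C\ge2$. Then $n^\star\gtrsim C/\varepsilon^2$. If also $\min\{H,C\}\ge200\log_2N$ and $N\ge H^{11}$, then

$$n^\star\gtrsim\frac{C\min\{H,C\}^{3/2}\sqrt N}\varepsilon .$$

Both bounds hold with two actions and a known behavior policy.

Together, Theorems 3 and 4 give

$$\boxed{\,n^\star\asymp\frac C{\varepsilon^2}+\frac{CH^{3/2}\sqrt N}\varepsilon\,}$$

for all $\varepsilon\le1/400$, whenever $C\ge H\ge200\log_2N$ and $N\ge H^{11}$.

### 4.4 The Algorithm

**Algorithm 1: Certified Imagination**

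*Input:* the episodes, $(\widehat M,\widehat\beta)$, limits $\mathcal C$ and failure probability $\zeta$.

1. Set $L=\ln(9|\mathcal C|/\zeta)$. If $n<2K$, abstain.
2. For each $C\in\mathcal C$, compute $\pi_C$ from the imagination alone.
3. Compute each $J_{\rm cert}(\pi_C)$ from the data.
4. Let $\bar R$ be the mean logged return. If the largest certified value exceeds $\bar R+\sqrt{L/(2n)}$, return the corresponding policy. Otherwise abstain.

The algorithm solves $|\mathcal C|$ linear programs and runs in polynomial time.

## 5 Discussion

**Without imagination.** For boundedly many actions, learning from scratch takes about $CHN/\varepsilon^2$ episodes. A correct model removes both $N$ and $H$ from the $\varepsilon^{-2}$ term, although the learner is never told that the model is correct. For fixed $H,C,\varepsilon$, the required data contain only an $O(N^{-1/2})$ fraction of the pairs.

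**Without enough data to certify.** The environment in Theorem 4 hides a set of states that shrinks slowly over time and ends in a trap. The behavior policy almost never follows this funnel to its end, whereas the imagined optimal policy does. Every action has positive behavior probability, so a support condition does not reveal the danger. Below the stated sample size, no other check on the data reliably reveals it either.

**The horizon exponent.** Write $m\approx n/C$ for the effective sample size per step. A distortion of Hellinger size $u$ at each of $H$ steps is invisible while $Hm^2u^4/N\ll1$. The distortions can add coherently and cost $(Hu)^2$ in return. Eliminating $u$ gives $H^{3/2}\sqrt N/m$. The two main proofs make the two sides of this heuristic precise.

## 6 Conclusion

An imagined model can be used safely without any assumption on its accuracy. It suffices to limit the imagined occupancy, correct the imagined return with data, and subtract a testable bound on the remaining bias. The sample cost grows as the square root of the number of state-action pairs, and this rate is optimal.

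## A Appendix

### A.1 Detailed Theoretical Analysis

#### Proof of Theorem 1

Let $\nu_h(x)=w_h(x)\mathbb P(x_h=x)$. Let $P^\pi_h$ be the true transition kernel under $\pi$ from pairs at step $h$ to pairs at step $h+1$. Put $\nu^-_{h+1}=\nu_hP^\pi_h$, and let $\nu^-_1$ be the true law of $x_1$ under $\pi$. Let $\rho_h(x)$ be the mean of $\delta_h$ under the true dynamics from $x$, so that $|\rho_h|\le2$. Define

$$a_h^2=\sum_x\frac{(\nu_h^--\nu_h)^2}{q_h},\qquad b_h^2=\sum_x\frac{(\nu_h-\widehat d_h)^2}{q_h},\qquad e_h^2=\sum_x\frac{(\nu_h\rho_h)^2}{q_h}.$$

By Definition 1, $\theta=\sum_h(a_h^2+b_h^2/H+e_h^2)$. Write $\Lambda=H(\theta+\tau)$.

*Step 1: thinly covered pairs.* Let $B_h=\{x:\nu_h(x)<q_h(x)/4\}$ and $t_h=q_h(B_h)$. Pairs with $\widehat d_h\le\tau/N$ have total $q_h$-mass at most $2\tau$. Every other pair in $B_h$ has $\widehat d_h\ge q_h/2$, and hence $\widehat d_h-\nu_h\ge q_h/4$. Therefore

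$$t_h\le2\tau+16b_h^2. \tag{1}$$

By Cauchy–Schwarz,

$$y_h:=\nu_h(B_h)+\nu_h^-(B_h)\le t_h/2+\sqrt{t_h}\,a_h\le t_h+a_h^2/2. \tag{2}$$

*Step 2: a clipped flow.* Starting from $f_1^-=\nu_1^-$, define

$$f_h=\min\{f_h^-,2\nu_h\}\mathbf 1_{B_h^c},\qquad f_{h+1}^-=f_hP_h^\pi .$$

Let $\ell_h=\sum_x(f_h^--f_h)$ be the mass removed at step $h$. Let $A_h=\|\sqrt{f_h}-\sqrt{\nu_h}\|_2$ and $A_0=0$. We claim that

$$A_h^2+\ell_h/4\le(A_{h-1}+2a_h)^2+y_h. \tag{3}$$

Let $\alpha$ and $\alpha'$ be the Euclidean norms of $\sqrt{f_h^-}-\sqrt{\nu_h^-}$ on $B_h^c$ and on $B_h$, respectively. A Markov kernel does not increase the Hellinger distance between finite measures, so $\alpha^2+\alpha'^2\le A_{h-1}^2$.

On $B_h^c$ we have $(\sqrt{\nu_h^-}-\sqrt{\nu_h})^2\le4(\nu_h^--\nu_h)^2/q_h$. Thus $\sqrt{f_h^-}-\sqrt{\nu_h}$ has norm at most $\alpha+2a_h$ there. The function $u\mapsto(\sqrt u-\sqrt\nu)^2$ has derivative at least $1/4$ for $u\ge2\nu$. Hence

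$$\sum_{x\in B_h^c}\Big[(\sqrt{f_h}-\sqrt{\nu_h})^2+\tfrac14(f_h^--f_h)\Big]\le(\alpha+2a_h)^2 .$$

On $B_h$, the same sum equals $\nu_h(B_h)+f_h^-(B_h)/4$. This is at most $\alpha'^2+y_h$, because $f_h^-(B_h)\le2\alpha'^2+2\nu_h^-(B_h)$. Adding the two bounds proves (3).

Put $D_h^2=A_h^2+\frac14\sum_{j\le h}\ell_j$. Then (3) gives $D_h^2\le(D_{h-1}+2a_h)^2+y_h$. By induction, $D_h\le2\sum_{j\le h}a_j+(\sum_{j\le h}y_j)^{1/2}$. Using (1) and (2), we obtain

$$D_h^2\le8H\sum_ja_j^2+2\sum_jy_j\le32\Lambda\qquad\text{for every }h. \tag{4}$$

*Step 3: values.* Let $g_h=Q_h^\pi-\widehat Q_h$, where $Q^\pi$ is the true action-value. Then $|g_h|\le1$ and $g_h=\rho_h+P_h^\pi g_{h+1}$, with $g_{H+1}=0$. Telescoping along the clipped flow gives

$$\Big|J(\pi)-\mathbb E\widehat V_1(s_1)-\sum_h\langle f_h,\rho_h\rangle\Big|\le\sum_h\ell_h\le128\Lambda .$$

Also, $\mathbb EG=\mathbb E\widehat V_1(s_1)+\sum_h\langle\nu_h,\rho_h\rangle$.

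On $B_h^c$, we have $|f_h-\nu_h|\le(1+\sqrt2)\sqrt{\nu_h}\,|\sqrt{f_h}-\sqrt{\nu_h}|$ and $\sum\nu_h\rho_h^2\le4e_h^2$. On $B_h$, we have $f_h=0$ and $\sum\nu_h|\rho_h|\le t_h/2$. Consequently,

$$\sum_h|\langle f_h-\nu_h,\rho_h\rangle|\le\sum_h(5A_he_h+t_h/2)\le5\sqrt{32\Lambda}\sqrt{H\theta}+8\Lambda\le37\Lambda .$$

The total is at most $165\Lambda$. ∎

#### Two lemmas

The first lemma shows that $U$ bounds the energy under every law.

**Lemma 1.** Use the parameters of Subsection 4.2. Let $\Sigma$ be the true covariance of $X$, and let $\phi=\|\Sigma\|_F/m$. Then $\|X\|^2\le8m^2\tau$, and with probability at least $1-2e^{-L}$,

$$\theta\le\max\{2U,32\tau\}\qquad\text{and}\qquad U\le96(\theta+\phi).$$

*Proof.* Since $q_h\ge\tau/N$, the flow, mass and value groups have squared norms at most $2$, $2$ and $4$ times $C^2HN/\tau=m^2\tau$. This proves the norm bound.

Put $u=\mathbb EX$, $Z=X-u$ and $a=32\tau$, so that $\|Z\|^2\le am^2$. Let $\bar Z,\bar Z'$ be independent means of $m$ copies of $Z$. Each $T_k$ is distributed as

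$$T=\theta+\langle u,\bar Z\rangle+\langle u,\bar Z'\rangle+\langle\bar Z,\bar Z'\rangle .$$

The four terms are orthogonal in $L^2$. With $v^2=u^\top\Sigma u/m\le\theta\phi$, we get

$$s^2:=\mathbb ET^2=\theta^2+2v^2+\phi^2\le(\theta+\phi)^2 .$$

For the mean $\bar Y$ of $m$ i.i.d. centered vectors, expanding the fourth power gives

$$\mathbb E\|\bar Y\|^4\le3(\mathbb E\|Y\|^2)^2/m^2+\mathbb E\|Y\|^4/m^3. \tag{5}$$

In particular, $\mathbb E\langle u,\bar Z\rangle^4\le3v^4+a\theta v^2$. For independent copies $Z,Z'$, the norm bound gives

$$\mathbb EZ^\top\Sigma Z=m^2\phi^2,\qquad\mathbb E(Z^\top\Sigma Z)^2\le am^5\phi^3,\qquad\mathbb E\langle Z,Z'\rangle^4\le a^2m^6\phi^2 .$$

Apply (5) conditionally on $\bar Z'$, and then apply it to $\Sigma^{1/2}\bar Z'$ and to $\langle Z,\bar Z'\rangle$:

$$
\begin{aligned}
\mathbb E\langle\bar Z,\bar Z'\rangle^4
&\le\frac{3\,\mathbb E\|\Sigma^{1/2}\bar Z'\|^4}{m^2}+\frac{\mathbb E\langle Z,\bar Z'\rangle^4}{m^3}\\
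&\le(9\phi^4+3a\phi^3)+(3a\phi^3+a^2\phi^2)=\phi^2(3\phi+a)^2 .
\end{aligned}
$$

Suppose $\theta\ge a$. Then $a,\theta,\phi\le s$ and $v^2\le s^2/2$. Minkowski's inequality gives

$$\|T\|_{L^4}\le s+2(5/4)^{1/4}s+2s\le6s .$$

The Paley–Zygmund inequality for $T^2$ yields $\Pr(|T|\ge s/2)\ge(3/4)^2/6^4=c_0$. By a Chernoff bound, $U\ge s/2\ge\theta/2$ except with probability $e^{-c_0K/8}\le e^{-L}$. If $\theta<a$, the first claim is immediate.

In either case, Markov's inequality gives $\Pr(|T|>96s)\le c_0/4$. A second Chernoff bound gives $U\le96s$ except with probability $e^{-c_0K/12}\le e^{-L}$. ∎

The second lemma controls the moments when the imagination is accurate. Although the steps of an episode are dependent, its bounds on $\theta$ and $\phi$ lose no further factor of $H$.

**Lemma 2.** For $\pi\in\Pi_C$ and any $\tau>0$,

$$|\mathbb EG-\widehat J(\pi)|\le\sqrt C\chi,\qquad\operatorname{Var}G\le C+4C^{3/2}H\chi,\qquad\theta\le6C\chi^2 .$$

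With the parameters of Subsection 4.2, also $\phi\lesssim\tau+C\chi^2$.

*Proof.* Assume $\chi<\infty$. For any function $Y$ of an episode, Cauchy–Schwarz gives

$$|\mathbb EY-\widehat{\mathbb E}Y|\le\chi\,(\widehat{\mathbb E}Y^2)^{1/2}. \tag{6}$$

Under $\widehat{\mathbb P}$, the terms $W_h\delta_h$ are martingale differences. Hence $\widehat{\mathbb E}G=\widehat J(\pi)$, and

$$\widehat{\operatorname{Var}}\,G\le C\Big(\widehat{\operatorname{Var}}\,\widehat V_1(s_1)+\sum_h\widehat{\mathbb E}[W_h\delta_h^2]\Big)\le C .$$

The last step holds because the bracket is part of the martingale decomposition of the variance of $\pi$'s return in $\widehat M$, and that variance is at most one. Since $|G-\widehat J(\pi)|\le4CH$, applying (6) to $G-\widehat J(\pi)$ and to its square proves the first two claims.

We next show that

$$\widehat{\mathbb E}X=0,\qquad\widehat{\mathbb E}XX^\top\preceq6C\,I. \tag{7}$$

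Take a coefficient vector $u$ for one of the three groups, and set $g_h=u_h/\sqrt{q_h}$. Then

$$\sum_h\widehat{\mathbb E}[W_h^2g_h(x_h)^2]\le C\sum_{h,x}\widehat d_hg_h^2\le C\|u\|^2. \tag{8}$$

For the value group, $\langle u,X^{\rm value}\rangle$ is a sum of martingale differences, and $|\delta_h|\le1$ under $\widehat{\mathbb P}$. For the mass group, it is $H^{-1/2}$ times a sum of $H$ centered terms, to which we apply Cauchy–Schwarz. By (8), both have mean zero and second moment at most $C\|u\|^2$.

For the flow group, let $\bar g_h(s)=\sum_a\pi_h(a\mid s)g_h(s,a)$. Let $\bar W_h$ be the ratio of the state marginals of $\widehat d_h$ and $\widehat\mu_h$ at $s_h$. Then

$$\langle u,X^{\rm flow}\rangle=\sum_h(W_{h-1}-\bar W_h)\bar g_h(s_h)+\sum_h\big(\bar W_h\bar g_h(s_h)-W_hg_h(x_h)\big).$$

The second sum consists of forward martingale differences, so (8) bounds its second moment by $C\|u\|^2$. The first sum consists of *backward* martingale differences. Indeed, the Markov property and the imagined flow equations give

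$$\widehat{\mathbb E}[W_{h-1}\mid x_h,\dots,x_H]=\widehat{\mathbb E}[W_{h-1}\mid s_h]=\bar W_h .$$

Its second moment is therefore at most $\sum_h\widehat{\mathbb E}[W_{h-1}^2\bar g_h(s_h)^2]$. By Jensen's inequality, this is at most $C\sum_{h,x}\widehat d_hg_h^2\le C\|u\|^2$.

So the flow group has mean zero and second moment at most $4C\|u\|^2$. Cauchy–Schwarz across the three groups gives (7), since $4+1+1=6$.

Now (6) and (7) give $\theta\le6C\chi^2$. For any matrix $A$ with $\|A\|_F=1$, the norm bound of Lemma 1 gives

$$\widehat{\mathbb E}(X^\top AX)^2\le8m^2\tau\,\widehat{\mathbb E}\|AX\|^2\le48Cm^2\tau .$$

The dimension of $X$ is at most $3HN$. Applying (6) once more, we obtain

$$\|\Sigma\|_F\le\|\mathbb EXX^\top\|_F\le6C\sqrt{3HN}+m\chi\sqrt{48C\tau}.$$

Dividing by $m$ gives $\phi\le11\tau+7\sqrt{C\chi^2\tau}\lesssim\tau+C\chi^2$. ∎

#### Proof of Theorem 2

We use Theorems 4 and 10 of Maurer and Pontil [2009]. For $n\ge2$ i.i.d. variables in an interval of length $R$, with variance $\sigma^2$, they state the following.

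- Each one-sided deviation of the sample mean is at most $\widehat\sigma\sqrt{2L/n}+7RL/(3(n-1))$, except with probability $2e^{-L}$.
- We have $\widehat\sigma\le\sigma+R\sqrt{2L/(n-1)}$, except with probability $e^{-L}$.

Apply these to $G$ with $R=4CH$. Together with Lemma 1, all the events hold with probability at least $1-7e^{-L}$. On their intersection,

$$|\bar G-\mathbb EG|\le r_n:=\widehat\sigma\sqrt{2L/n}+20CHL/n,\qquad\theta+\tau\le33(U+\tau).$$

Since $165\cdot33=5445$, Theorem 1 gives $J_{\rm cert}(\pi)\le J(\pi)$.

For the width, Lemma 2 gives

$$\widehat J(\pi)-J_{\rm cert}(\pi)\le\sqrt C\chi+2r_n+5445H(U+\tau).$$

The variance bound and the AM–GM inequality give $r_n\lesssim\sqrt{CL/n}+\sqrt C\chi+CHL/n$. Lemmas 1 and 2 give $U\lesssim\tau+C\chi^2$. Finally, $m\gtrsim n/L$, so $H\tau\lesssim CH^{3/2}\sqrt N L/n$. ∎

#### Proof of Theorem 3

If $n<2K$, abstention is safe and $\mathrm{Err}(C)\gtrsim1$, so there is nothing to prove. Otherwise, apply Theorem 2 to each $\pi_C$, which is independent of the data. Hoeffding's inequality gives $|\bar R-J(\beta)|\le\sqrt{L/(2n)}$ except with probability $2e^{-L}$. The total failure probability is at most $\zeta$.

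On the remaining event, the acceptance rule ensures $J(\widehat\pi)\ge J(\beta)$. Whether or not the algorithm abstains, it also ensures

$$J(\widehat\pi)\ge\max_{C\in\mathcal C}J_{\rm cert}(\pi_C)-\sqrt{2L/n}.$$

For any $\pi\in\Pi_C$, combine Theorem 1 with Lemma 2 and let $\tau\downarrow0$. This gives the deterministic bound

$$J(\pi)\le\widehat J(\pi)+\sqrt C\chi+990HC\chi^2 .$$

Since $\widehat J(\pi)\le\widehat J(\pi_C)$, the width bound of Theorem 2 completes the proof. ∎

#### Proof of Theorem 4

Throughout, $\widehat\beta=\beta$, and this policy is known to the learner.

**The first term.** Consider a single decision. Action $0$ pays $1/2$. Action $1$ has behavior probability $1/C$ and pays a Bernoulli reward with imagined mean $1/2+4\varepsilon$. Consistency forces $\widehat\pi(1)\ge3/4$ with probability at least $0.9$.

If the true mean is $1/2-8\varepsilon$, such a policy has return at most $1/2-6\varepsilon$, whereas $J(\beta)\ge1/2-4\varepsilon$. Safety then allows this output with probability at most $0.1$. The two data laws have KL divergence $O(n\varepsilon^2/C)$, so Pinsker's inequality gives $n\gtrsim C/\varepsilon^2$.

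**The second term.** Set

$$S=\lfloor N/2\rfloor-2,\qquad T=\min\{H-1,\lfloor C/64\rfloor\},\qquad\lambda=8/C,\qquad\eta=400\varepsilon .$$

The hypotheses give $T\ge2\log_2S$, $S\ge T^{11}/3$ and $T\lambda\le1/8$. They also force $N\ge200^{11}$.

*Step 1: the imagination.* There is a line of $T$ layers, each with $S$ labelled states. There are also waiting states $z_0,\dots,z_T$ and a sink that pays nothing. Layer $t$ and state $z_t$ occur at step $t+1$. An episode starts at $z_0$ with probability $\eta$, and in the sink otherwise.

- At $z_0$, the action *enter* leads to a uniform state of layer 1, and *wait* leads to $z_1$.
- From $z_t$ with $1\le t<T$, either action leads to a uniform state of layer $t+1$ with probability $\lambda/(1-t\lambda)$, and to $z_{t+1}$ otherwise. State $z_T$ pays $1/2$ and leads to the sink.
- On the line, *leave* pays $1/2$ and leads to the sink. The action *continue* leads to a uniform state of the next layer. In layer $T$ it pays $1/2+1/50$ and leads to the sink.

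All other rewards are zero. The behavior policy enters with probability $\lambda$, continues with probability $1/8$, and is uniform elsewhere. It therefore joins the line at each layer with probability $\eta\lambda$. The policy that enters, always continues, and copies $\beta$ elsewhere has occupancy ratio at most $8/\lambda=C$.

*Step 2: the hidden funnel.* Define integers

$$i_1=\lfloor\sqrt S/2\rfloor,\qquad D=\lceil2i_1/T\rceil,\qquad i_{t+1}=\max\{i_t-D,\lceil i_t/2\rceil\},$$

and put $p_t=i_t^2/S$. While $i_t\ge2D$, the sequence decreases by $D$, and this lasts at most $T/2-1$ steps. It then reaches one in at most $\log_2S\le T/2$ halvings. Also $D\le2\sqrt S/T$. Hence

$$\tfrac15\le p_1\le\tfrac14,\qquad p_T=\tfrac1S,\qquad p_{t+1}\le p_t\le4p_{t+1},\qquad\sqrt{p_t}-\sqrt{p_{t+1}}\le\tfrac2T. \tag{9}$$

Choose independent uniformly random subsets $F_t$ of the layers, with $|F_t|=p_tS$. The MDP $M_F$ differs from $\widehat M$ only under *continue*. This action maps $F_t$ uniformly into $F_{t+1}$, and $F_t^c$ uniformly into $F_{t+1}^c$. In $F_T$ it pays zero. We call this outcome the *trap*.

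By (9), the probability that a behavior episode is trapped is

$$\sum_j\eta\lambda\,8^{-(T-j+1)}p_j\le\eta\lambda/S. \tag{10}$$

*Step 3: a learner gives a test.* For a possibly history-dependent policy, let $c$ be the probability that it enters at $z_0$ and continues throughout, when shown independent uniform labels. Define $c_F$ in the same way, with labels uniform on $F_1,\dots,F_T$.

A policy that waits at $z_0$ later reaches the line with probability at most $1/8$. Thus

$$\widehat J(\pi)/\eta\le\tfrac12+\tfrac1{50}\big(c+\tfrac18\big).$$

Since $\varepsilon/\eta=1/400$, consistency forces $c\ge3/4$ with probability at least $0.9$ in $\widehat M$.

In $M_F$, we have

$$J(\pi)/\eta\le\tfrac12+\tfrac1{50}-\tfrac12p_1c_F,\qquad J(\beta)/\eta\ge\tfrac12-\tfrac1{400},$$

where the second bound uses (10). So, for every $F$, safety forces $c_F\le1/4$ with probability at least $0.9$.

Consider two experiments, each producing $n$ episodes and one extra sequence of $T$ labels.

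- In $\mathcal E_0$, the episodes come from $\widehat M$, and the extra labels are independent and uniform.
- In $\mathcal E_1$, we draw $F$, the episodes come from $M_F$, and the extra labels are independent and uniform on the sets $F_t$.

Run the learner on the episodes, and run its policy on the extra labels. The policy enters and continues throughout with probability at least $0.675$ in $\mathcal E_0$, and at most $0.35$ in $\mathcal E_1$. Hence

$$\mathrm{TV}(\mathcal E_0,\mathcal E_1)\ge0.3. \tag{11}$$

*Step 4: reduction to collisions.* Put $\bar n=n\eta\lambda$. By (10), replacing the trap reward in the data by the imagined reward changes $\mathcal E_1$ by at most $\bar n/S$ in total variation. We make this replacement.

The *skeleton* of an episode is the episode with its labels erased. Skeletons now have the same law in both experiments. Let $I_i$ be the interval of layers visited by episode $i$, let $j_i$ be its first layer, and let $\ell_i=|I_i|$. For every layer $t$,

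$$\mathbb E\big[\mathbf 1\{t\in I_i\}\,\ell_i^2\,4^{\ell_i}\big]\le\eta\lambda\sum_{\ell\ge1}\ell^3\,4^\ell\,8^{-(\ell-1)}\lesssim\eta\lambda. \tag{12}$$

We can generate $\mathcal E_1$ with fixed sets $F_t$ and then permute the labels of each layer independently and uniformly. The same permutations leave $\mathcal E_0$ unchanged. Given the skeletons and the pattern of equal labels in each layer, the permuted labels have the same law in both experiments. It therefore suffices to compare these patterns.

Work with fixed sets $F_t$ and condition on the skeletons. The episodes are then independent. In $\mathcal E_1$, episode $i$ lies in the funnel with probability $p_{j_i}$ and outside it otherwise. Given this choice, its labels are independent and uniform in the corresponding sets. By (9), in either experiment, it takes any specified label with probability at most $4^{\ell_i}/S$.

By (12), the extra sequence shares a label with the data with probability $O(T\bar n/S)$. It remains to compare collisions within the data.

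*Step 5: Poisson approximation.* For $\alpha=(\{i,i'\},t)$ with $t\in I_i\cap I_{i'}$, let $Y_\alpha$ indicate that episodes $i$ and $i'$ have the same label in layer $t$. In $\mathcal E_0$ its mean is $1/S$. In $\mathcal E_1$ its mean is

$$\frac{p_{j_i}p_{j_{i'}}}{p_tS}+\frac{(1-p_{j_i})(1-p_{j_{i'}})}{(1-p_t)S}=\frac{1+\psi_{i,t}\psi_{i',t}}S,\qquad\psi_{i,t}=\frac{p_{j_i}-p_t}{\sqrt{p_t(1-p_t)}}. \tag{13}$$

By (9), $0\le\psi_{i,t}\le3\ell_i2^{\ell_i}/T$.

We use Theorem 2 of Arratia et al. [1989]. Suppose each indicator $Y_\alpha$ is independent of the family of indicators outside a neighborhood $\mathcal N_\alpha\ni\alpha$. Then $(Y_\alpha)$ is within total variation $2(b_1+b_2)$ of a vector of independent Poisson variables with the same means, where

$$b_1=\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}\mathbb EY_\alpha\,\mathbb EY_{\alpha'},\qquad b_2=\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb E[Y_\alpha Y_{\alpha'}].$$

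We take two indices to be neighbors if they share an episode. There are two cases, and the following bounds hold in both experiments.

- *The episode pairs are $\{i,i'\}$ and $\{i,i''\}$ with $i'\ne i''$.* Conditioning on the labels of episode $i$ bounds both summands by $4^{\ell_{i'}+\ell_{i''}}/S^2$. By (12), these terms have expected total $O(T\bar n^3/S^2)$.
- *Both episode pairs are $\{i,i'\}$.* The product of the means is at most $4^{\ell_i+\ell_{i'}}/S^2$. For collisions in distinct layers $t,t'$ in $\mathcal E_1$, the funnel contributes $p_{j_i}p_{j_{i'}}/(p_tp_{t'}S^2)\le4^{\ell_i+\ell_{i'}}/S^2$, and its complement contributes at most $1/S^2$. In $\mathcal E_0$ the probability is $1/S^2$. By (12), these terms have expected total $O(T\bar n^2/S^2)$.

Finally, $\mathrm{KL}(\mathrm{Poi}(u)\,\|\,\mathrm{Poi}(v))\le(u-v)^2/v$. By (12) and (13), the KL divergence between the two Poisson vectors, averaged over skeletons, is at most

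$$\frac1S\,\mathbb E\sum_\alpha\psi_{i,t}^2\psi_{i',t}^2\lesssim\frac{\bar n^2}{T^3S}.$$

Apply Pinsker's and Jensen's inequalities, and collect the errors from Steps 4 and 5. This gives

$$\mathrm{TV}(\mathcal E_0,\mathcal E_1)\lesssim\frac{\bar n}{T^{3/2}\sqrt S}+\frac{T\bar n}S+\frac{T\bar n^3}{S^2}.$$

Write $\bar n=\kappa T^{3/2}\sqrt S$. Since $S\ge T^{11}/3$, the right side is $O(\kappa+\kappa^3)$. By (11), $\kappa\gtrsim1$. Therefore

$$n=\frac{\bar n}{\eta\lambda}\gtrsim\frac{CT^{3/2}\sqrt S}\varepsilon\gtrsim\frac{C\min\{H,C\}^{3/2}\sqrt N}\varepsilon .\qquad∎$$

### A.2 Limitations of Theoretical Results

The upper bound holds for all parameters, but the matching lower bound requires the regime of Theorem 4. In particular, the exact horizon dependence for $C\ll H$ remains open.

Safety needs no accuracy assumption. Near-optimality, however, is measured against policies covered in the imagination, and its error is expressed through the $\chi^2$ divergence of whole episodes. This is stronger than the Hellinger accuracy usually proved for maximum likelihood, and we do not claim that the terms involving $\chi$ are optimal.

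The constants are large, and we report no experiments. Theorem 4 shows that removing the dependence on $N$ at long horizons requires structural assumptions on the true environment.
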